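\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Ds}{\mathscr{D}}
\newcommand{\Os}{\mathscr{O}}
\newcommand{\Ps}{\mathscr{P}}
\newcommand{\one}{\bm{1}}

\begin{document}
\title{A Short Proof of the Yi--Caire Theorem on Orthogonal Access with Decoded Message Passing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yi and Caire identified three classes of network topologies in which orthogonal access achieves the degrees-of-freedom (DoF) region of topological interference management with decoded message passing. Their third class rests on an integrality theorem of Kir\'aly and Pap, which comes from an extension of Lehman's theory of minimally non-ideal matrices. We give a short, self-contained proof for all three classes, with channel gains that are either unknown constants or fade independently and identically across links. The integrality is obtained from Carath\'eodory's theorem, one double count and one graph coloring, with no structure theorem for ideal matrices or perfect graphs. The third class is taken in the form used in the original proof: the symmetric part of the conflict digraph is perfect, and every induced sub-digraph without a clique of size three has an ideal dicycle-vertex incidence matrix. A seven-user example shows that the theorem is false if, as its original wording suggests, the matrix is tested only once, after all cliques of size at least three are removed.
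\end{abstract}

\section{Introduction}
Transmitters in a large wireless network seldom know the channel coefficients, but they often know which receivers can hear them. Topological interference management (TIM), introduced by Jafar \cite{Jafar}, asks what this knowledge is worth. Scheduling is the simplest way to use it. It is suboptimal in general, so it is natural to look for the topologies in which it loses nothing. For the all-unicast degrees-of-freedom (DoF) region, these are the chordal bipartite ones \cite{YSJG}.

Yi and Caire \cite{YC} studied TIM with decoded message passing (TIM-MP), in which a receiver may forward its message to the receivers that decode after it. Any acyclic set of the conflict digraph can then be served at once, and orthogonal access means time sharing among such sets. Their main theorem \cite[Theorem~2]{YC}, detailed in \cite[Theorems~3--5]{YC}, lists three cases in which orthogonal access meets an outer bound made of clique and cycle inequalities. In the first two cases only one kind of inequality matters, and the hypothesis itself says that the outer bound is an integral polytope. The difficulty lies in the third case, where both kinds are present. There, \cite{YC} invokes a theorem of Kir\'aly and Pap \cite[Theorem~2.6]{KP}.

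That theorem descends from Lehman's description of minimally non-ideal (MNI) matrices \cite{Lehman}, of which Seymour \cite{Seymour} and Padberg \cite{Padberg} gave further proofs. Seb\H{o} \cite{Sebo} and Gasparyan, Preissmann and Seb\H{o} \cite{GPS} found common generalizations of Lehman's theorem and its counterpart for perfect graphs. Kir\'aly and Pap, whose work is the closest to ours, extended Lehman's theorem to systems with two types of covering inequalities.\footnote{We rely on \cite{YC} for the wording of \cite[Theorem~2.6]{KP}, and have not compared our argument line by line with the proof in \cite{KP}.} A theorem of Lehman's type describes a minimal non-integral system in detail. Its fractional extreme point is unique and, apart from the degenerate projective planes, the tight constraints form a regular square matrix satisfying a matrix identity.

In this paper we show that none of this description is needed. We borrow only the opening of the proofs of Lehman's theorem \cite{Lehman,Seymour,Padberg}, which is Carath\'eodory's theorem followed by a count of de Bruijn and Erd\H{o}s \cite{dBE}. Our contribution is to finish directly after that count. A single inequality shows that, on the fractional coordinates, the cliques defining the extreme point are maximum cliques, while the dicycles defining it avoid all triangles. One color class of a perfect graph then gives a second solution of a nonsingular linear system. The polyhedral characterization of perfect graphs \cite{Chvatal} is not used either.

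The results are arranged as follows.
\begin{enumerate}
\item Section~\ref{sec:bounds} states the inner and outer bounds of \cite{YC}. They are proved in Appendix~\ref{app:bounds} for the two channel models of Section~\ref{sec:model}.
\item Section~\ref{sec:main} states the main theorem and reduces it to the integrality result, which is proved in Appendix~\ref{app:integral}.
\item Section~\ref{sec:reading} deals with the wording of the third case in \cite{YC}. Read literally, that case is false. The version proved here is the one used in the proof in \cite{YC}, and its matrix condition is the weakest under which the conclusion of \cite[Theorem~5]{YC} can hold.
\end{enumerate}

\underline{\bf Notations}: We put $\Kc=\{1,\dots,K\}$. For a vector $x$ and a set $S$, we write $x(S)=\sum_{u\in S}x_u$, and $\one_S$ is the indicator vector of $S$. The all-one vector is $\one$, and $S\setminus v$ stands for $S\setminus\{v\}$. A polytope is \emph{integral} if all its extreme points are integer vectors.

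\section{System Model}\label{sec:model}
\subsection{Channel Model}
There are $K$ single-antenna transmitter-receiver pairs, called users. At time $t$, receiver $j$ observes
\begin{equation}
Y_j(t)=\sum_{i\in\mathcal{T}_j}h_{ji}(t)X_i(t)+Z_j(t),
\end{equation}
where $\mathcal{T}_j\ni j$ is the set of transmitters that it hears. Each input has average power at most $P$, and the noise is i.i.d.\ standard complex Gaussian. The topology is known everywhere, and the gains are known only at the receivers. No law for the gains is fixed in \cite{YC}, and we allow either of two usual TIM conventions.
\begin{itemize}
\item \emph{Constant gains}, as in \cite{Jafar}: the gains do not vary in time and have magnitude at least some $h_0>0$. The same encoders must work for all such gains.
\item \emph{Fading gains}: the gain sequences of the links are independent copies of one stationary ergodic process, with $\mathbb{E}|h|^2<\infty$ and $\mathbb{E}\log|h|>-\infty$.
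\end{itemize}

\subsection{Problem Statement}
The messages $W_1,\dots,W_K$ are independent and uniform, and transmitter $i$ encodes $W_i$ alone, at rate $R_i$. A \emph{decoding order} is a partial order $\prec$ on $\Kc$. Receiver $j$ estimates $W_j$ from its signal, the gains and the estimates $\hat W_i$ with $i\prec j$. The capacity region is the convex hull of the rate tuples that are achievable, with vanishing error probability, under some decoding order. The \emph{DoF region} $\Ds$ is the set of limits of $(R_1,\dots,R_K)/\log P$ as $P\to\infty$, with the rates taken in the capacity region.

\subsection{Interference Modeling}
\begin{definition}[Conflict Digraph]
The conflict digraph $\Dc$ has vertex set $\Kc$, and has an arc $(i,j)$ whenever $i\in\mathcal{T}_j\setminus j$. Its symmetric part $S(\Dc)$ is the graph in which $i$ and $j$ are adjacent when both $(i,j)$ and $(j,i)$ are arcs.
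\end{definition}

A \emph{clique} always means a clique of $S(\Dc)$, and a \emph{triangle} is a clique of size three. A \emph{dicycle} is the vertex set of an induced directed cycle. In particular, a clique of size two is a dicycle. A set is \emph{acyclic} if it spans no directed cycle. Since a shortest directed cycle is induced, this is the same as containing no dicycle. A graph is \emph{perfect} if each of its induced subgraphs has chromatic number equal to its clique number.

\begin{definition}[Incidence Matrices]
The rows of $\bm A$ are the indicator vectors of the maximal cliques. For $U\subseteq\Kc$, the rows of $\bm B_U$ are the indicator vectors in $\mathbb{R}^U$ of the dicycles contained in $U$, and $\bm B=\bm B_\Kc$. A binary matrix $\bm M$ is perfect if $\{0\le x\le\one:\bm Mx\le\one\}$ is integral, and ideal if $\{0\le y\le\one:\bm My\ge\one\}$ is integral.
\end{definition}

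\section{The Optimality of Orthogonal Access}
\subsection{Inner and Outer Bounds}\label{sec:bounds}
The region of orthogonal access is
\begin{equation}
\Os=\mathrm{conv}\{\one_S: S\text{ is acyclic}\},
\end{equation}
and the clique-cycle polytope is
\begin{equation}
\Ps=\left\{x\in[0,1]^\Kc:
\begin{array}{l}
x(Q)\le1,\ \forall\text{ cliques }Q\\
x(C)\le|C|-1,\ \forall\text{ dicycles }C
\end{array}\right\}.
\end{equation}

\begin{theorem}[Inner and Outer Bounds \cite{YC}]\label{thm:bounds}
With constant or fading gains, $\Os\subseteq\Ds\subseteq\Ps$ for every topology.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:bounds}.
\end{proof}

Two properties of $\Ps$ follow from its definition.
\begin{itemize}
\item[(P1)] The integer points of $\Ps$ are the indicator vectors of the acyclic sets. Hence $\Os=\Ps$ if and only if $\Ps$ is integral.
\item[(P2)] If $U$ contains no triangle, the face of $\Ps$ on which $x$ vanishes outside $U$ is integral if and only if $\bm B_U$ is ideal.
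\end{itemize}
For (P2), note that the nonempty cliques in $U$ are single vertices or dicycles, and that a dicycle not contained in $U$ imposes no constraint on this face. The face is therefore $\{x\in[0,1]^U:\bm B_U(\one-x)\ge\one\}$.

\subsection{The Main Theorem}\label{sec:main}
\begin{theorem}[Optimality of Orthogonal Access \cite{YC}]\label{thm:main}
With constant or fading gains, $\Os=\Ds=\Ps$ in each of the following cases.
\begin{itemize}
\item {\rm Case I}: All dicycles have size two, and $\bm A$ is perfect.
\item {\rm Case II}: There is no triangle, and $\bm B$ is ideal.
\item {\rm Case III}: $S(\Dc)$ is perfect, and $\bm B_U$ is ideal for every set $U$ that contains no triangle.
\end{itemize}
\end{theorem}

The three regions displayed in \cite[Theorems~3--5]{YC} are $\Ps$ with redundant inequalities left out, so Theorem~\ref{thm:main} includes them. Its substance is the following instance of the Kir\'aly--Pap theorem.

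\begin{theorem}[Case III]\label{thm:integral}
If $S(\Dc)$ is perfect and $\bm B_U$ is ideal for every set $U$ that contains no triangle, then $\Ps$ is integral.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:integral}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:bounds} and (P1), it suffices to show that $\Ps$ is integral. In Case~I every cycle inequality is a clique inequality, so $\Ps=\{0\le x\le\one:\bm Ax\le\one\}$, which is integral by hypothesis. Case~II is (P2) with $U=\Kc$. Case~III is Theorem~\ref{thm:integral}.
\end{proof}

\subsection{How Should Case III Be Read?}\label{sec:reading}
In \cite{YC}, Case~III asks that $S(\Dc)$ be perfect and that no MNI submatrix remain in the dicycle-vertex incidence matrix once the cliques of size at least three are removed. Here a \emph{minor} is a submatrix obtained by fixing some variables of the covering system to $0$ or $1$ and discarding redundant rows. A matrix is MNI if it is not ideal but all its proper minors are. Thus a matrix is ideal exactly when it has no MNI minor.

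The proof of \cite[Theorem~5]{YC} makes the removal precise. It excludes MNI minors after the deletion of \emph{any} vertex set that meets every triangle. This is the condition in Theorem~\ref{thm:main}. Excluding all MNI submatrices of these matrices is a stronger assumption, and is therefore also covered.

\begin{remark}
No other valid reading gives more. The conclusion of \cite[Theorem~5]{YC} includes $\Os=\Ps$. By (P1), this makes every face of $\Ps$ integral. By (P2), $\bm B_U$ is then ideal for every $U$ that contains no triangle. \hfill$\lozenge$
\end{remark}

It is not enough to test only the digraph obtained by removing all the vertices, or all the arcs, of the triangles.

\begin{example}
Let $K=7$. Take the bi-directed pairs $12$, $23$, $34$, $45$, $27$, $37$, and the arcs $(1,5)$, $(5,6)$, $(6,1)$. The only cycle of $S(\Dc)$ is the triangle $\{2,3,7\}$, so $S(\Dc)$ is perfect. Removing the arcs of this triangle leaves the dicycles
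\[
\{3,4\},\quad\{4,5\},\quad\{5,6,1\},\quad\{1,2\}.
\]
Removing its vertices leaves the middle two. All four are intervals of the sequence $3,4,5,6,1,2$. In both cases the incidence matrix is therefore totally unimodular and has no MNI submatrix.

An acyclic set contains at most three of the users $1,\dots,6$. Indeed, the only way to take three or more of $1,\dots,5$ is to take $1,3,5$, and this excludes $6$. Hence the point
\[
d=(\tfrac12,\tfrac12,\tfrac12,\tfrac12,\tfrac12,1,0)\in\Ps
\]
lies outside $\Os$.

With constant gains, $d$ is nevertheless achieved by a two-slot alignment scheme of the kind used in \cite{Jafar}. Users $1$ and $4$ send in the first slot, and users $2$ and $5$ in the second. User $3$ repeats one symbol in both slots, user $6$ sends two symbols, and user $7$ is silent. Decode in the order $5,6,4,3,2,1$, canceling the messages already decoded. Receivers $5$ and $2$ have a clean second slot, and receiver $3$ has a clean first slot. Receivers $6$ and $1$ see no interference. Receiver $4$ removes user $3$ by subtracting its second observation from its first. Thus $d\in\Ds$, and orthogonal access is not optimal. \hfill$\lozenge$
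\end{example}

\section{Conclusion}
For constant or identically fading gains, the Yi--Caire theorem has an elementary proof, with Case~III read as a condition on all triangle-free vertex sets. The outer bound comes from one multiple-access argument. Its integrality comes from the fact that, at a minimal fractional extreme point, the defining dicycles stay away from the triangles. Which other topologies satisfy $\Os=\Ds$ is not settled here.

\appendices
\section{Proof of Theorem~\ref{thm:bounds}}\label{app:bounds}
\emph{Achievability.} Let only the users of an acyclic set $S$ transmit, and decode them in a topological order. Each active receiver cancels all its interference and obtains rate $\log P-O(1)$. So $\one_S\in\Ds$, and time sharing gives $\Os\subseteq\Ds$.

\emph{Converse.} We use the standard argument for acyclic demands \cite{BBJK,Jafar}. Fix a decoding order and extend it to a total order. We may pass the true messages in place of their estimates, since the two agree with probability tending to one.

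Consider users, relabeled as $1\prec\dots\prec m$, such that receiver $k$ hears transmitter $l$ whenever $k\le l\le m$. We claim that
\begin{equation}\label{eq:chain}
R_1+\dots+R_m\le\log P+O(1).
\end{equation}
It suffices to treat fading gains, because constant gains may all be set to $h_0$, which is a degenerate fading law.

Reveal the messages of all other users to these $m$ receivers. After cancellation, receiver $k$ is left with the sequence $\sum_{l=k}^m h_{kl}X_l+Z_k$. Let $V_k$ consist of this sequence and the gains appearing in it. The remaining gains and the known messages are independent of $(W_k,V_k)$. For block length $N$, Fano's inequality therefore gives
\begin{align*}
NR_k-o(N)&\le I(W_k;V_k)\\
&\le I(W_k;V_1\mid W_1,\dots,W_{k-1}).
\end{align*}
The second inequality holds because canceling users $1,\dots,k-1$ from $V_1$ produces an observation with the same joint law with $W_k$ as $V_k$. By the chain rule, the right-hand sides add up to
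\[
I(W_1,\dots,W_m;V_1)\le N\log\bigl(1+m^2P\,\mathbb{E}|h|^2\bigr),
\]
which proves \eqref{eq:chain}.

Applied to one user or to a clique, \eqref{eq:chain} gives the individual and clique inequalities. In a dicycle $C$, the user decoded first hears its predecessor on $C$, which is decoded later. Applying \eqref{eq:chain} to this pair, and to each other user of $C$ separately, bounds the sum rate of $C$ by $(|C|-1)\log P+O(1)$. These bounds hold for every decoding order, and hence on the convex hull. Thus $\Ds\subseteq\Ps$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:integral}}\label{app:integral}
We use Carath\'eodory's theorem: a point of a polytope of dimension at most $r-1$ is a convex combination of at most $r$ of its extreme points. Steps 1--3 adapt the opening of the proofs of Lehman's theorem \cite{Lehman,Seymour,Padberg}. Step~3 is the count of \cite{dBE}, in the weighted form usually attributed to Conway.

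Suppose that $\Ps$ is not integral. Choose a non-integral extreme point $x$ for which $F=\{u:0<x_u<1\}$ is as small as possible. Let $n=|F|$, and let $\omega$ be the largest size of a clique in $F$.

By (P2), the support of $x$ contains a triangle. Its three coordinates are positive and sum to at most $1$, so it lies in $F$. Hence $\omega\ge3$.

\emph{Step 1: The defining equations.} Since $x$ is extreme, there are $n$ clique or cycle inequalities, tight at $x$, whose coefficient vectors restricted to $F$ are linearly independent. Call the intersections of these cliques and dicycles with $F$ \emph{clique lines} and \emph{cycle lines}. Outside $F$, the vector $x$ equals $0$ on such a clique and $1$ on such a dicycle. So $x$ is determined on $F$ by the $n$ equations
\begin{equation}\label{eq:lines}
x(L)=\begin{cases}1,&L\text{ a clique line},\\ |L|-1,&L\text{ a cycle line}.\end{cases}
\end{equation}
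Every line has at least two vertices, so $1\le x(L)\le|L|-1$. No line equals $F$. Otherwise another line would be a proper subset of $F$, which gives $1<x(F)<n-1$, contrary to \eqref{eq:lines}.

\emph{Step 2: Switching off one vertex.} Fix $v\in F$, and let $r=r_v$ be the number of lines through $v$. Let $x'$ be $x$ with its $v$-th coordinate replaced by $0$. Consider the points $z\in\Ps$ that agree with $x'$ outside $F\setminus v$ and satisfy $z(L)=x(L)$ for the $n-r$ lines missing $v$. They form a face of $\Ps$ that contains $x'$ and has dimension at most $(n-1)-(n-r)=r-1$. Its extreme points have fewer than $n$ fractional coordinates, so they are integral by the choice of $x$. By Carath\'eodory's theorem and (P1), repeating sets if necessary,
\begin{equation}\label{eq:mix}
x'=\sum_{i=1}^{r}\lambda_i\one_{S_i},\qquad\lambda_i>0,\quad\sum_{i=1}^r\lambda_i=1,
\end{equation}
where each $S_i$ is acyclic and $|S_i\cap L|=x(L)$ for every line $L$ missing $v$.

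Let $m_u$ be the number of indices $i$ with $u\in S_i$. For $u\in F\setminus v$ we have $1\le m_u\le r-1$, because $x_u$ is fractional. For a line $L$ missing $v$,
\begin{equation}\label{eq:sum}
r=\begin{cases}\sum_{u\in L}m_u,&L\text{ a clique line},\\[2pt] \sum_{u\in L}(r-m_u),&L\text{ a cycle line}.\end{cases}
\end{equation}
Every summand is at least $1$, so $|L|\le r_v$.

\emph{Step 3: Counting.} There are $n$ lines and $n$ vertices in $F$, and no line equals $F$. Summing over the pairs $(L,v)$ with $v\in F\setminus L$ gives
\[
n=\sum_L\sum_{v\in F\setminus L}\frac1{n-|L|}\le\sum_{v\in F}\sum_{L\not\ni v}\frac1{n-r_v}\le n.
\]
The first inequality holds term by term, so $|L|=r_v$ for every such pair.

\emph{Step 4: Clique lines have size $\omega$, and cycle lines meet no triangle in $F$.} Given a line $L$, pick $v\in F\setminus L$ and use \eqref{eq:mix}, in which now $r=|L|$. For every clique $Q\subseteq F$ and every $q\in Q$,
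\begin{equation}\label{eq:key}
\sum_{u\in Q\setminus q}m_u\le r-1.
\end{equation}
Indeed, each $S_i$ meets $Q\setminus q$ at most once, and some $S_i$ misses it because $x'(Q\setminus q)\le1-x_q<1$. We always take $q=v$ when $v\in Q$, so that every summand in \eqref{eq:key} is at least $1$.

For a clique $Q$ of size $\omega$, \eqref{eq:key} gives $\omega\le r=|L|$. So every clique line has exactly $\omega$ vertices.

If $L$ is a cycle line, then \eqref{eq:sum} and $r=|L|$ give $m_u=r-1$ for all $u\in L$. Suppose that a triangle $Q\subseteq F$ contains some $u\in L$. As $u\ne v$, we can take $q\ne u$. The left side of \eqref{eq:key} is then at least $(r-1)+1$, which is impossible.

\emph{Step 5: A second solution.} Let $T\ne\emptyset$ be the union of the triangles in $F$. Since $S(\Dc)$ is perfect, its subgraph on $F$ has a proper coloring with $\omega$ colors. Let $J$ be a color class, and define $z\in\mathbb{R}^F$ by
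\[
z=\one_J\ \text{ on }T,\qquad z=x\ \text{ on }F\setminus T.
\]
A clique line $L$ has $\omega\ge3$ vertices, so it lies in $T$ and contains each color once. Hence $z(L)=1$. A cycle line $L$ is disjoint from $T$, so $z(L)=x(L)$. Thus $z$ solves the nonsingular system \eqref{eq:lines}, and $z=x$ on $F$. But on $T$ the vector $z$ is integral and $x$ is not. This contradiction proves the theorem. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{Jafar} S.~A. Jafar, ``Topological interference management through index coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~1, pp.~529--568, 2014.
\bibitem{YSJG} X.~Yi, H.~Sun, S.~A. Jafar, and D.~Gesbert, ``TDMA is optimal for all-unicast DoF region of TIM if and only if topology is chordal bipartite,'' arXiv:1501.07870.
\bibitem{YC} X.~Yi and G.~Caire, ``Topological interference management with decoded message passing,'' arXiv:1702.08079, 2017.
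\bibitem{KP} T.~Kir\'aly and J.~Pap, ``An extension of Lehman's theorem and ideal set functions,'' \emph{Discrete Appl. Math.}, vol.~209, pp.~251--263, 2016.
\bibitem{Lehman} A.~Lehman, ``The width-length inequality and degenerate projective planes,'' in \emph{Polyhedral Combinatorics}, DIMACS Series, vol.~1. AMS, 1990, pp.~101--105.
\bibitem{Seymour} P.~D. Seymour, ``On Lehman's width-length characterization,'' in \emph{Polyhedral Combinatorics}, DIMACS Series, vol.~1. AMS, 1990, pp.~107--117.
\bibitem{Padberg} M.~Padberg, ``Lehman's forbidden minor characterization of ideal 0--1 matrices,'' \emph{Discrete Math.}, vol.~111, pp.~409--420, 1993.
\bibitem{Sebo} A.~Seb\H{o}, ``Characterizing noninteger polyhedra with 0--1 constraints,'' in \emph{Integer Programming and Combinatorial Optimization}, LNCS, vol.~1412. Springer, 1998.
\bibitem{GPS} G.~Gasparyan, M.~Preissmann, and A.~Seb\H{o}, ``Imperfect and nonideal clutters: A common approach,'' \emph{Combinatorica}, vol.~23, pp.~283--302, 2003.
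\bibitem{dBE} N.~G. de Bruijn and P.~Erd\H{o}s, ``On a combinatorial problem,'' \emph{Indag. Math.}, vol.~10, pp.~421--423, 1948.
\bibitem{Chvatal} V.~Chv\'atal, ``On certain polytopes associated with graphs,'' \emph{J. Combin. Theory Ser.~B}, vol.~18, pp.~138--154, 1975.
\bibitem{BBJK} Z.~Bar-Yossef, Y.~Birk, T.~S. Jayram, and T.~Kol, ``Index coding with side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~3, pp.~1479--1494, 2011.
\end{thebibliography}
\end{document}
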